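\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\t{\theta}
\def\la{\lambda}
\def\om{\omega}
\def\eps{\varepsilon}
\def\Ln{\mathbf{L}_n}
\def\T{\mathcal{T}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\hs{\hat{\sigma}_n}
\def\hth{\hat{\theta}}

\begin{document}
\title{Maximum Likelihood under biased constraints: Logarithmic Rates and Random Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic behaviour of the maximum empirical likelihood estimator when the estimating equations are over-identified, unbounded with light tails, and biased at every value of the parameter. The estimator converges to a pseudo-true value that depends on the population only through the bias and the limiting shape of the sample cloud. Under non-degeneracy conditions, its fluctuations are of the exact order $1/\sqrt{\log n}$, whatever the dimension and the tail exponent. The limit law is that of the saddle point of a quadratic form perturbed by max-stable random fields. It is shared by all Cressie--Read estimators of negative index, which confirms a conjecture of Schennach for these models. In location models the limit is a Dirichlet scale mixture of Gaussians. In Gaussian instrumental variables regression the pseudo-true value is that of limited information maximum likelihood. We also locate a sharp threshold in the size of the bias. Below it the estimator is $\sqrt n$-normal with the efficient variance, and above it the rate is a power of $\log n$. In the Bayesian setting, under a fixed bias, credible intervals have asymptotic coverage zero for every deterministic target, even one that moves with $n$.
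\end{abstract}

\section{Introduction}

This paper concerns the estimator obtained by maximising the empirical likelihood, when there are more estimating equations than parameters and no parameter value makes all of them unbiased. We ask what the estimator converges to, how fast, and with what limit law.

Under correct specification the answers are classical. The estimator is $\sqrt n$-consistent, asymptotically normal and efficient \cite{owen,qinlawless}, and it has better higher order properties than its competitors \cite{neweysmith}. Over-identified models are, however, routinely used as approximations, and one then needs to know what a procedure is estimating \cite{andrews}. For the generalised method of moments (GMM) this is settled in \cite{hallinoue}. For empirical likelihood there is a $\sqrt n$ theory when the estimating functions are bounded and the weights stay away from their singularity \cite{chs,lee}.

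Most estimating functions are unbounded. Following a warning in \cite{isj}, Schennach \cite{schennach} showed that $\sqrt n$-consistency can then be lost. She conjectured that every Cressie--Read estimator of negative index has the same defect. Her result is a negative one, and does not identify a limit, a rate or a limit law. Ghosh and Chaudhuri \cite{gc} described the underlying mechanism for a single light-tailed equation at a fixed parameter value. One extreme observation receives a degenerate weight, and the Wilks' statistic grows like $n$ divided by the sample maximum. They leave multi-dimensional constraints open. Since an over-identified model has at least two equations, the estimator lies outside the scope of their results.

We answer the three questions for light-tailed data, in any fixed dimension and for nonlinear estimating equations. The estimator converges to the minimiser of an explicit geometric criterion (Theorem \ref{thm:limit}). Its fluctuations are of order $1/\sqrt{\log n}$, and we identify their law jointly with that of the Wilks' statistic (Theorem \ref{thm:law}). In terms of variance, therefore, a sample of size $n$ is worth a constant multiple of $\log n$ observations. The pseudo-true value, the rate and the law are the same for all negative Cressie--Read indices.

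A bias of order $n^{-1/2}$ leaves the classical theory intact, so the breakdown must occur somewhere between local and fixed mis-specification. We show that it occurs at an explicit constant multiple of a power of $1/\log n$. At this threshold the rate jumps from $\sqrt n$ to a power of $\log n$ (Theorem \ref{thm:threshold}).

Empirical likelihood is also used in place of a parametric likelihood in Bayes' formula \cite{lazar}. Under correct specification the resulting posterior is consistent \cite{gc} and satisfies a Bernstein--von Mises theorem \cite{sueishi}. Its exponentially tilted counterpart has been studied under mis-specification in \cite{chib}. We show that the mis-specified empirical likelihood posterior is much narrower than the fluctuations of its own centre, so that its credible intervals cover no deterministic target (Theorem \ref{thm:bayes}).

Our approach develops the idea in \cite{gc} of viewing the Lagrange multiplier as a critical point of a random function. Once the parameter is free to move, the critical point becomes a saddle point. We reduce it to a minimax problem in which all the randomness comes from the convex hull of the sample. The objects describing that hull are known in stochastic geometry. Limit shapes of sample clouds are studied in \cite{dmr}. The random field that we encounter goes back to Eddy and Gale \cite{eddygale} and Smith \cite{smith}, and it governs Gaussian polytopes \cite{calkayukich,gkt}. The passage from a rescaled criterion to its minimiser follows the pattern of \cite{kimpollard}. What is new here is the reduction, the analysis of the random saddle point, and the statistical conclusions.

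\section{Set up and Model}

\subsection{Notations and Problem Description}

Let $X,X_1,X_2,\ldots$ be i.i.d., and let $\Theta\subset\R^p$ be compact and convex with non-empty interior. The estimating function $h(X,\t)$ takes values in $\R^m$, where $m>p$. Its \emph{bias} is $a(\t)=\E[h(X,\t)]$. The model is \emph{mis-specified} if $a(\t)\ne0$ for all $\t\in\Theta$.

The Wilks' statistic at $\t$ is the minimum of $-2\sum_i\log(nw_i)$ over probability vectors $w$ with $\sum_iw_ih(X_i,\t)=0$. We work with its dual form \cite[Section 3.14]{owen},
\begin{equation}\label{eq:L}
\Ln(\t)=2\sup\Big\{\sum_{i=1}^n\rho\big(\la'h(X_i,\t)\big)\ :\ 1+\la'h(X_i,\t)>0\text{ for all }i\Big\},
\end{equation}
where $\rho(x)=\log(1+x)$. More generally, we fix $\kappa<1$ and take
\[
\rho(x)=\frac{(1+x)^\kappa-1}{\kappa},
\]
with $\kappa=0$ read as the logarithm. This gives the Cressie--Read criterion of index $1/(\kappa-1)$, so all negative indices are covered; see \cite[Table 1]{schennach}. For example, $\kappa=-1$ corresponds to the Hellinger distance. The estimator $\hth$ is any measurable minimiser of $\Ln$ over $\Theta$.

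We write $\ell=\log n$ and $s=(\t,\la)$. The symbol $\Rightarrow$ denotes convergence in law, and w.h.p.\ means with probability tending to one. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{An Illustrative Example}

\begin{example}\label{ex:basic}
Let $Y\sim N(0,1)$ and $Z\sim N(a,1)$ be independent, with $a>0$, and let $h=(Y-\t,Z)$. Thus we estimate the mean of $Y$ with the help of the false information that $Z$ is centred.

Here $\hth=\sum_i\hat w_iY_i$, where $\hat w$ are the optimal weights for the single constraint $\sum_iw_iZ_i=0$. According to \cite[Theorem 3.3]{gc}, the smallest $Z_i$ receives a weight asymptotic to $a/\sqrt{2\log n}$, and the other weights are at most $1/n$ up to logarithmic factors. Hence $\sqrt{2\log n}\,\hth\Rightarrow N(0,a^2)$. This limit is Gaussian because it is a multiple of one observation $Y_i$.
\end{example}

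The example is special, since the parameter can be eliminated and only one constraint remains. In general several observations carry degenerate weights. Which ones they are depends on $\t$, and $\hth$ in turn depends on them.

\subsection{Preliminary Considerations}

Let $M=M_n$ be the order of magnitude of $\max_i|h(X_i,\t)|$, to be fixed in (A2) below. If we replace $\la$ by $\la/M$ in \eqref{eq:L}, the constraint reads $\hs(s)<1$, where
\begin{equation}\label{eq:hs}
\hs(\t,\la)=\max_{i\le n}\frac{-\la'h(X_i,\t)}{M}.
\end{equation}
This is the support function of the reflected and rescaled sample. For most observations $\la'h(X_i,\t)/M$ is small, so the sum in \eqref{eq:L} should be close to $(n/M)\,b(s)$, where
\[
b(\t,\la)=\la'a(\t).
\]
This suggests that $\hth$ nearly solves
\[
\min_\t\ \max\{b(\t,\la):\hs(\t,\la)\le1\}.
\]
We shall see that $\hs$ fluctuates by $1/\ell$ over distances of order $1/\sqrt\ell$. Over such distances, the deterministic part of the problem also varies by $1/\ell$ near its saddle point. This balance determines the rate, and both parts survive in the limit.

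\section{Main Results}

The following assumptions are in force throughout.

\begin{itemize}
\item[(A1)] (Moments) The function $h(x,\cdot)$ is $C^2$, and $\sup_\t(|h|+|\partial_\t h|+|\partial^2_\t h|)(X,\t)$ has finite moments of all orders.

\item[(A2)] (Light tails) In suitable coordinates $X=(r,\om)\in(0,\infty)\times\Omega$, where $\Omega$ is a compact metric space carrying a finite measure $\nu$ of full support. For large $r$, the law of $X$ has density $e^{-V(r,\om)}$ with respect to $dr\,\nu(d\om)$, and $V(r,\om)/r\to1$ uniformly in $\om$. There are $\alpha>0$ and a continuous $H:\Omega\times\Theta\to\R^m$ such that, for every $\eps>0$,
\[
|h((r,\om),\t)-r^\alpha H(\om,\t)|\le\eps r^\alpha+C_\eps\qquad\text{for all }r,\om,\t.
\]
We set $M=(\log n)^\alpha$.

\item[(A3)] (Growth in all directions) For all $\t\in\Theta$ and $\la\ne0$,
\[
\sigma(\t,\la):=\max_{\om\in\Omega}\{-\la'H(\om,\t)\}>0.
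\]
\end{itemize}

For instance, let $X$ be a random vector with density $\exp\{-f(x)(1+o(1))\}$ at infinity, where $f$ is continuous, positive away from $0$ and homogeneous of degree $\beta>0$. If $h$ is a polynomial of degree $q$ in $x$, then (A2) holds with $r=f(x)$, $\om=x/|x|$ and $\alpha=q/\beta$. Bounded covariates and mixture labels can be included in $\om$.

\subsection{The pseudo-true value}

Define
\begin{equation}\label{eq:gamma}
\gamma(\t)=\max\{b(\t,\la):\sigma(\t,\la)\le1\}.
\end{equation}
Equivalently, $\gamma(\t)$ is the smallest factor by which the convex hull of $H(\Omega,\t)$ must be dilated in order to contain $-a(\t)$.

\begin{theorem}\label{thm:limit}
Under (A1)--(A3), for every $\kappa<1$,
\[
\sup_{\t\in\Theta}\Big|\frac{M}{2n}\Ln(\t)-\gamma(\t)\Big|=o_P(1).
\]
Consequently, the distance from $\hth$ to the set of minimisers of $\gamma$ tends to zero in probability.
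\end{theorem}

The covariance of $h$, which governs the correctly specified theory, does not appear in $\gamma$. Its place is taken by the shape of the far tail. Remark \ref{rem:contam} illustrates the difference.

\subsection{The rate and the limit law}

We next impose non-degeneracy conditions on the saddle point of the deterministic problem. They play the role of the usual assumptions of a unique optimum and a non-singular sandwich matrix.

\begin{itemize}
\item[(B1)] (Identification) The function $\gamma$ has a unique minimiser $\t_*$, which is interior to $\Theta$. The maximiser $\la_*$ in \eqref{eq:gamma} at $\t_*$ is unique. With $s_*=(\t_*,\la_*)$, the maximum $\sigma(s_*)=1$ is attained at finitely many \emph{contact points} $\om^1,\ldots,\om^K$.

\item[(B2)] (Smoothness) A neighbourhood of $\om^j$ is identified with an open subset of $\R^{d_j}$, $d_j\ge0$, on which $\nu$ is Lebesgue measure. (A smooth positive density can be absorbed into $V$.) As functions of $(x,\om,\t)$ near $(1,\om^j,\t_*)$,
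\[
V(\ell x,\om)/\ell\to x\quad\text{and}\quad h((\ell x,\om),\t)/M\to x^\alpha H(\om,\t)\qquad\text{in }C^2.
\]
Let $\eps_n$ be the largest of these $C^2$ distances. The matrix $A_j=\partial_\om^2(\la_*'H)(\om^j,\t_*)$ is positive definite.

\item[(B3)] (Multipliers) The vectors $H_j=H(\om^j,\t_*)$ are linearly independent. The Kuhn--Tucker multipliers $\pi_j\ge0$, defined by $\partial_\la b(s_*)+\sum_j\pi_jH_j=0$, are all positive.
\end{itemize}

We write $v=(t,u)\in\R^p\times\R^m$ for a displacement of $s$. With all derivatives taken at $\om^j$ and $s_*$, put
\begin{align*}
\T&=\{v:\ \partial_s(\la'H(\om^j,\t))\,v=0\text{ for all }j\},\\
B_j&=-(\alpha A_j)^{-1/2}\,\partial_\om\partial_s(\la'H(\om,\t)),\\
R(v)&=\tfrac12\,v'\,\partial_s^2\Big\{b(s)+\sum_j\pi_j\la'H(\om^j,\t)\Big\}\,v,\\
Q(v)&=R(v)-\frac\alpha2\sum_j\pi_j|B_jv|^2.
\end{align*}

\begin{itemize}
\item[(B4)] (Curvature) We have $Q(0,u)<0$ whenever $0\ne(0,u)\in\T$. This makes $\gamma$ twice continuously differentiable near $\t_*$ (see Section \ref{sec:saddle}). The Hessian $\nabla^2\gamma(\t_*)$ is positive definite.

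\item[(B5)] (Noise in every direction) For each $t_0\in\R^p$, some $v_0=(t_0,u_0)\in\T$ is $Q$-orthogonal to $\mathcal N=\{v\in\T:B_jv=0\text{ for all }j\}$.
\end{itemize}

Condition (B5) is trivial if $\mathcal N=\{0\}$. When $K=1$, it follows from a rank condition on a Jacobian (Proposition \ref{prop:rank}).

The limit is built from the following random field on $\R^d$. Let $(y_i,\zeta_i)$ be the points of a Poisson process on $\R^d\times\R$ with intensity $(2\pi)^{-d/2}e^{-\zeta}\,dy\,d\zeta$, and set
\begin{equation}\label{eq:smith}
\eta(y)=\max_i\big\{\zeta_i-\tfrac12|y-y_i|^2\big\}.
\end{equation}
This is Smith's max-stable field \cite{eddygale,smith}. It is stationary and has standard Gumbel marginals. Let $\eta_1,\ldots,\eta_K$ be independent such fields in dimensions $d_1,\ldots,d_K$, and define
\begin{equation}\label{eq:W}
W(t)=\max_{u:\,v=(t,u)\in\T}\Big\{Q(v)-\alpha\sum_{j=1}^K\pi_j\,\eta_j(B_jv)\Big\}.
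\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:law}
Let the model be mis-specified, and assume (A1)--(A3) and (B1)--(B4). Then $W$ almost surely has a unique minimiser $T$, whose law is symmetric. For every $\kappa<1$ there are deterministic sequences $\t_n\to\t_*$ and $\gamma_n\to\gamma(\t_*)$ such that
\[
\Big(\sqrt{\log n}\,(\hth-\t_n),\ \ \log n\,\Big\{\frac{M}{2n}\Ln(\hth)-\gamma_n\Big\}\Big)\ \Rightarrow\ \big(T,\,W(T)\big),
\]
and
\begin{equation}\label{eq:centre}
\t_n-\t_*=O\big(\eps_n+M^{-1}+\ell^{-1}\log\ell\big).
\end{equation}
If (B5) also holds, then $T$ has a density on $\R^p$.
\end{theorem}

The last assertion makes the rate exact. If $k_n/\sqrt{\log n}\to\infty$, then $k_n|\hth-\tilde\t_n|\to\infty$ in probability for \emph{every} deterministic sequence $\tilde\t_n$. The rate does not depend on $\alpha$, $m$ or $p$. Moreover, neither $\t_*$ nor $W$ depends on $\kappa$. For the present class of models, this proves the conjecture in \cite[Section 2.3]{schennach} in a quantitative form.

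\begin{remark}
The case $p=0$ is allowed, and describes the Wilks' statistic under a fixed alternative. For $m=1$, the setting of \cite{gc}, we have $\T=\{0\}$, and the limit is $-\alpha\gamma$ times a standard Gumbel variable. Thus this statistic does have a distributional scaling limit once it is centred.
\end{remark}

\subsection{A sharp threshold in the bias}

To see how much bias the classical theory tolerates, we perturb a correctly specified model.

\begin{itemize}
\item[(C1)] The bias $a(\t)$ vanishes only at an interior point $\t_0$, and $G=\partial_\t a(\t_0)$ has rank $p$.
\item[(C2)] For each $\la\neq0$, the maximum $\sigma(\t_0,\la)$ is attained at a single point, where (B2) holds with $(\t_0,\la)$ in place of $s_*$. The matrix $\partial_\la^2\sigma(\t_0,\la)$ has rank $m-1$.
\end{itemize}

The covariance matrix $\Sigma$ of $h(X,\t_0)$ is non-singular by (A3). Let $\V=(G'\Sigma^{-1}G)^{-1}$ be the efficient variance. For $\delta\in\R^m$, put
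\[
\la_0=\frac{(\Sigma^{-1}-\Sigma^{-1}G\V G'\Sigma^{-1})\,\delta}{1-\kappa},\qquad\tau=\sigma(\t_0,\la_0).
\]

\begin{theorem}\label{thm:threshold}
Assume (A1)--(A3), (C1) and (C2). Let $\hth$ be computed from the biased estimating function $h+\delta/(\log n)^\alpha$. If $\tau\ne1$, there is a deterministic sequence $\t_n=\t_0+O(1/M)$ such that the following holds.
\begin{itemize}
\item[(i)] If $\tau<1$, then $\sqrt n\,(\hth-\t_n)\Rightarrow N(0,\V)$.
\item[(ii)] If $\tau>1$, then $(\log n)^{\alpha+1/2}(\hth-\t_n)$ converges in law to a random vector with a density. This vector is the minimiser of \eqref{eq:W}, formed with $H(\cdot,\t_0)$ and the function $b$ in \eqref{eq:blocal}.
\end{itemize}
\end{theorem}

The choice of divergence thus affects where the breakdown occurs, through the factor $1-\kappa$. For example, the Hellinger estimator tolerates exactly twice the bias that empirical likelihood does.

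\section{The Bayesian perspective}

Consider a prior on $\Theta$ with a density that is continuous and positive at $\t_*$. The posterior $\Pi^{(n)}$ has density proportional to $e^{-\Ln(\t)/2}$ with respect to the prior. For $\kappa=0$ this is the Bayesian empirical likelihood posterior of \cite{lazar,gc}.

\begin{theorem}\label{thm:bayes}
Under the conditions of Theorem \ref{thm:law}, including (B5), and with $p\ge1$, the following hold.
\begin{itemize}
\item[(i)] For every $\eps>0$, we have $\Pi^{(n)}\big(\sqrt{\log n}\,|\t-\hth|>\eps\big)=o_P(1)$.
\item[(ii)] Let $\tilde\t_n$ be any deterministic sequence. An equal-tailed credible interval of fixed level for a coordinate of $\t$ contains that coordinate of $\tilde\t_n$ with probability tending to zero. Likewise, $\P\big(\Ln(\tilde\t_n)-\Ln(\hth)\le k_n\big)\to0$ whenever $k_n=o(n/(\log n)^{1+\alpha})$.
\item[(iii)] The total variation distance between the posteriors from two independent samples of size $n$ tends to one in probability.
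\end{itemize}
\end{theorem}

In a regular mis-specified parametric model, the spread of the posterior is wrong by a constant factor, and rescaling the log-likelihood restores coverage. Here the posterior is consistent for $\t_*$, but part (ii) shows that likelihood regions have no coverage even with critical values as large as $n^{1-\eps}$.

\section{Location Models and Instrumental Variables}

We first consider $h(X,\t)=g(X)+G\t$, where the matrix $G$ has rank $p$. This includes the combination of several measurements of a common quantity. The limit law is then explicit. Let $D$ be uniformly distributed on the simplex of probability vectors of length $m-p$, and let $|D|$ be its Euclidean norm.

\begin{corollary}\label{cor:linear}
Let $h(X,\t)=g(X)+G\t$.
\begin{itemize}
\item[(i)] Under the conditions of Theorem \ref{thm:law} with $K=1$, the vector $T$ has the law of
\[
|D|\cdot N\big(0,\ \alpha\gamma(\t_*)\{\nabla^2\gamma(\t_*)\}^{-1}\big),
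\]
the two factors being independent.
\item[(ii)] Let $g(X)$ be Gaussian with non-singular covariance $\Sigma$. Suppose that $a(\t)'\Sigma^{-1}a(\t)$ attains its minimum $J>0$ at an interior point $\t_*$. Then, with $\V=(G'\Sigma^{-1}G)^{-1}$,
\[
\sqrt{2\log n}\,(\hth-\t_*)\Rightarrow|D|\cdot N(0,J\V).
\]
\end{itemize}
\end{corollary}

Since $\E|D|^2=2/(m-p+1)$, the limiting covariance in (ii) corresponds to an effective sample size of $(m-p+1)(\log n)/J$. The limit is Gaussian only when $m=p+1$. In this model, the threshold of Theorem \ref{thm:threshold} lies at $2J\log n=(1-\kappa)^2$.

\begin{remark}\label{rem:contam}
In (ii), mix the law of $g(X)$ with an arbitrarily small proportion of a Gaussian law with the same mean and covariance $\Sigma_1\ge\Sigma$. Then $\sigma=(2\la'\Sigma_1\la)^{1/2}$, and by Theorem \ref{thm:limit} the estimator converges to the minimiser of $a(\t)'\Sigma_1^{-1}a(\t)$. Since $a(\t)$ is never in the range of $G$, a suitable $\Sigma_1$ makes this any prescribed point of $\Theta$.
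\end{remark}

Next, let $(Y,S,Z)$ be a centred non-degenerate Gaussian vector, with response $Y\in\R$, regressors $S\in\R^p$ and instruments $Z\in\R^m$. Take $h=Z(Y-S'\t)$. Let $\varrho(\t)$ be the multiple correlation between $Y-S'\t$ and $Z$. Its minimiser is the population value of the limited information maximum likelihood (LIML) estimator \cite{andersonrubin}.

\begin{corollary}\label{cor:iv}
Suppose that the smallest of the $p+1$ canonical correlations between $(Y,S)$ and $Z$ is positive and simple, and equals $\varrho(\t_*)$ for an interior point $\t_*$. Then (A1)--(A3) and (B1)--(B5) hold. Uniformly in $\t$,
\[
\Ln(\t)=\frac{2n}{\log n}\Big\{\frac{\varrho(\t)}{1-\varrho(\t)}+o_P(1)\Big\},
\]
and $\sqrt{\log n}\,(\hth-\t_*)\Rightarrow T$, where $T$ has a density.
\end{corollary}

With invalid instruments, then, empirical likelihood has the same target as LIML. The latter is a smooth function of the sample covariance matrix and reaches that target at rate $\sqrt n$. The slow rate is therefore due to the procedure itself.

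\section{Discussion}

Some cases lie outside our assumptions. Condition (A3) requires all linear combinations of the estimating equations to grow at the same order. It excludes $h=(X-\t,(X-\t)^2-1)$, and also a constant instrument used together with Gaussian ones. Such models involve several scales at once. Condition (B3) forces $K\le m$ and excludes a minimum of $\gamma$ at a kink, although Theorem \ref{thm:limit} still applies there. We do not treat polynomial tails, or the critical case $\tau=1$.

Our expansions proceed in powers of $1/\log n$, and we make no claim about their accuracy at moderate sample sizes. Theorem \ref{thm:threshold} indicates which regime to expect. The critical bias decreases so slowly that a model can be rejected overwhelmingly while its estimator still behaves classically. For a fixed bias, however, the logarithmic regime eventually takes over.

The proofs depend on the barrier of $\rho$ at $-1$. They do not apply to exponential tilting, which has no such barrier.

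\section{Reduction to the convex hull}\label{sec:reduction}

In this section we prove Theorem \ref{thm:limit}. We state two lemmas, deduce the theorem, and then prove the lemmas. With Theorem \ref{thm:threshold} in mind, we allow an estimating function $h_n$ that depends on $n$ and satisfies
\begin{equation}\label{eq:hn}
\sup_{0<x\le2,\ \om,\ \t}\big|h_n((\ell x,\om),\t)/M-x^\alpha H(\om,\t)\big|\to0.
\end{equation}
The quantities $\Ln$ and $\hs$ are then computed from $h_n$. By (A2), condition \eqref{eq:hn} holds for $h_n=h+\delta/M$.

\begin{lemma}\label{lem:hull}
Under \eqref{eq:hn}, $\hs(\t,\la)/\sigma(\t,\la)\to1$ in probability, uniformly in $\t$ and $\la\ne0$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Let $h_n=h+\delta/M$, where $\delta$ may be zero. Let $\rho_k$ be the Taylor polynomial of $\rho$ at $0$ of degree $k$, and put $\phi_n(s)=\E\,\rho_k(\la'h_n(X,\t)/M)$. If $k$ is a sufficiently large fixed odd integer, then
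\[
\sup_\t\Big|\frac{\Ln(\t)}{2n}-\max\{\phi_n(\t,\la):\hs(\t,\la)\le1\}\Big|=o_P\Big(\frac1{M^2\ell}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Take $\delta=0$ and $b_n=M\phi_n$. By (A1), $b_n=b+O(1/M)$ in $C^2$ on compact sets. Define
\begin{equation}\label{eq:Gamma}
\Gamma_n(\t)=\max\{b_n(\t,\la):\hs(\t,\la)\le1\}.
\end{equation}
By (A3) and compactness, $c|\la|\le\sigma(\t,\la)\le C|\la|$, and $\gamma$ is continuous. By Lemma \ref{lem:hull}, w.h.p.\ the feasible set in \eqref{eq:Gamma} lies between $1-\eps$ and $1+\eps$ times the one in \eqref{eq:gamma}, for all $\t$. Hence
\begin{equation}\label{eq:unif}
\sup_\t|\Gamma_n(\t)-\gamma(\t)|=o_P(1).
\end{equation}
Lemma \ref{lem:reduce} gives
\begin{equation}\label{eq:reduced}
\sup_\t\Big|\frac M{2n}\Ln(\t)-\Gamma_n(\t)\Big|=o_P(1/\ell),
\end{equation}
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hull}]
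By homogeneity we may take $|\la|=1$. Fix $\eps\in(0,1)$. By (A2), $\P(r>(1+\eps)\ell)=n^{-1-\eps+o(1)}$. For each non-empty open $U\subset\Omega$,
\[
\P(r>(1-\eps)\ell,\ \om\in U)=n^{-1+\eps+o(1)}.
\]
Cover $\Omega$ by finitely many open sets on which $H(\cdot,\t)$ oscillates by at most $\eps$, for every $\t$. Then w.h.p.\ all observations have $r\le(1+\eps)\ell$, and each set in the cover contains the $\om$ of an observation with $r>(1-\eps)\ell$. On this event \eqref{eq:hn} gives $|\hs-\sigma|\le C\eps$ for large $n$. Since $\sigma\ge c$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
By Lemma \ref{lem:hull}, w.h.p.\ all feasible $\la$ lie in a fixed ball. Each monomial in $h(X,\t)$ is Lipschitz in $\t$ with a square integrable constant, and so gives a Donsker class \cite[Example 19.7]{vdv}. Therefore, uniformly over $\Theta$ and that ball,
\begin{equation}\label{eq:donsker}
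\frac1n\sum_i\rho_k(\la'h_n(X_i,\t)/M)=\phi_n(s)+O_P(n^{-1/2}).
\end{equation}
For odd $k$, the derivative $\rho^{(k+1)}$ is negative on $(-1,\infty)$ and bounded on $[-\frac12,\infty)$. Also $|\rho(x)|\le C\eps^{-1-|\kappa|}$ for $-1+\eps\le x\le-\frac12$. Hence $\rho\le\rho_k$ on $(-1,\infty)$, and for $0<\eps<\frac12$,
\[
\rho(x)\ge\rho_k(x)-C_k\,\eps^{-1-|\kappa|}|x|^{k+1}\qquad(x\ge-1+\eps).
\]
The first inequality and \eqref{eq:donsker} give the required upper bound on $\Ln$.

For the lower bound, let $\la$ maximise $\phi_n(\t,\cdot)$ subject to $\hs\le1$. Insert $(1-\eps)\la/M$ into \eqref{eq:L}, with $\eps=(M\ell)^{-2}$. By (A1), uniformly in $\t$,
\[
\frac{\Ln(\t)}{2n}\ge\phi_n(\t,\la)-O(\eps)-O_P(n^{-1/2})-O_P\big(\eps^{-1-|\kappa|}M^{-k-1}\big).
\]
Since $M=\ell^\alpha$, all three errors are $o_P(M^{-2}\ell^{-1})$ once $k$ is large.
\end{proof}

\section{The random saddle point}\label{sec:saddle}

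We now prove Theorem \ref{thm:law}. The auxiliary results of this section are stated for a general problem of the form \eqref{eq:Gamma}. We assume only the following:
\begin{itemize}
\item the law of $X$ is as in (A2), $h_n$ satisfies \eqref{eq:hn}, and $H$ is continuous and satisfies (A3);
\item $b_n\to b$ in $C^2$ on compact sets, where $b$ is concave in $\la$;
\item (B1)--(B4) hold for this $b$, with $h_n$ in place of $h$ in (B2).
\end{itemize}
The proof of \eqref{eq:unif} applies unchanged in this setting.

For $s$ near $s_*$, let $\sigma^j(s)$ be the maximum of $-\la'H(\om,\t)$ over a small ball around $\om^j$. Then $\sigma=\max_j\sigma^j$ near $s_*$. By (B2) and the implicit function theorem, the maximiser is a $C^1$ function of $s$, with derivative $\sqrt\alpha A_j^{-1/2}B_j$ at $s_*$. By the envelope theorem $\sigma^j$ is $C^2$, and at $s_*$,
\begin{equation}\label{eq:envelope}
\nabla\sigma^j=-\partial_s(\la'H(\om^j,\t)),\qquad\nabla^2\sigma^j=-\partial^2_s(\la'H(\om^j,\t))+\alpha B_j'B_j.
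\end{equation}

The first lemma describes the sample near the contact points.

\begin{lemma}\label{lem:extremes}
There are a ball $\U$ around $s_*$, deterministic functions $\sigma_n^j\to\sigma^j$ in $C^2(\U)$, and random functions $\hs^j$, such that w.h.p.\ $\hs=\max_j\hs^j$ on $\U$. For any deterministic $s_n\to s_*$, the processes
\[
\eta_n^j(v)=\frac\ell\alpha\,(\hs^j-\sigma_n^j)\big(s_n+v/\sqrt\ell\big)
\]
have the following properties.
\begin{itemize}
\item[(i)] $|\eta_n^j(v)|\le O_P(1)(1+|v|)$, uniformly over all $v$ with $s_n+v/\sqrt\ell\in\U$.
\item[(ii)] $(\eta_n^j)_{j\le K}\Rightarrow(\eta_j(B_j\,\cdot))_{j\le K}$ for the topology of locally uniform convergence.
\end{itemize}
Moreover, $\|\sigma_n^j-\sigma^j\|_{C^1}=O(\eps_n+\ell^{-1}\log\ell)$, and $\sup_y|\eta_j(y)|/(1+|y|)<\infty$ almost surely.
\end{lemma}

The next proposition transfers this to the value of the inner problem.

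\begin{proposition}\label{prop:process}
There are deterministic $\t_n\to\t_*$ and $\gamma_n\to\gamma(\t_*)$ such that
\[
W_n(t)=\ell\big\{\Gamma_n(\t_n+t/\sqrt\ell)-\gamma_n\big\}
\]
satisfies $W_n\Rightarrow W$ locally uniformly, and $W_n(t)\ge c|t|^2-O_P(1)$ uniformly over its whole domain. If $b_n-b=O(1/M)$ in $C^1$, then \eqref{eq:centre} holds.
\end{proposition}

The last ingredient concerns the limit alone.

\begin{proposition}\label{prop:T}
Almost surely, $W$ is continuous and has a unique minimiser $T$. The law of $T$ is symmetric. Under (B5) it is absolutely continuous.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Take $h_n=h$ and $b_n=M\phi_n$. By \eqref{eq:reduced}, the process
\begin{equation}\label{eq:Wtilde}
\widetilde W_n(t)=\ell\Big\{\frac M{2n}\Ln(\t_n+t/\sqrt\ell)-\gamma_n\Big\}
\end{equation}
equals $W_n+o_P(1)$ uniformly. It is minimised at $\hat t=\sqrt\ell(\hth-\t_n)$. Since $\widetilde W_n(\hat t)\le\widetilde W_n(0)=O_P(1)$, the quadratic lower bound gives $\hat t=O_P(1)$. Along any subsequence on which $(\hat t,\widetilde W_n)$ converges in law, the first component of the limit minimises the second. By Proposition \ref{prop:T}, that limit is $(T,W)$. Hence $(\hat t,\widetilde W_n(\hat t))\Rightarrow(T,W(T))$.
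\end{proof}

We prove the three auxiliary results in turn.

\begin{proof}[Proof of Lemma \ref{lem:extremes}]
Fix $j$ and write $d,A,B$ for $d_j,A_j,B_j$. Choose a small closed ball $U$ centred at $\om^j$ and a small $\eps>0$. Then choose $\U$ small in terms of $U$ and $\eps$. Throughout, $n$ is large.

\emph{Coordinates.} We measure the radial position by the value of $V$. Put
\[
z_n=\ell^{-1}\log\{(2\pi\alpha/\ell)^{d/2}(\det A)^{-1/2}\}=O(\ell^{-1}\log\ell).
\]
For $|z|\le\eps$ and $\om\in U$, let $\chi_n(z,\om)$ be the solution near $1$ of $V(\ell\chi_n,\om)=\ell(1+z_n+z)$. By (B2), $\chi_n\to1+z$ in $C^2$. Hence
\[
F_n(z,\om,s):=-\la'h_n\big((\ell\chi_n(z,\om),\om),\t\big)/M\ \longrightarrow\ -(1+z)^\alpha\la'H(\om,\t)
\]
in $C^2$. The $C^1$ error is $O(\eps_n+|z_n|)$.

Let $\sigma^j_n(s)=\max_{\om\in U}F_n(0,\om,s)$. The function being maximised is uniformly strictly concave. Its maximiser $\om_n(s)$ lies in the concentric ball of half the radius of $U$, and converges in $C^1$ to the maximiser defining $\sigma^j$. The uniform distance between the two maximisers is $O(\eps_n+|z_n|)$. Since $\nabla\sigma_n^j(s)=\partial_sF_n(0,\om_n(s),s)$, both assertions about $\sigma_n^j$ follow.

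Let $\hs^j(s)$ be the maximum in \eqref{eq:hs} restricted to observations in the box $\{|z|\le\eps,\ \om\in U\}$. W.h.p.\ $\max_ir_i\le(1+o(1))\ell$. An observation outside all $K$ boxes then either has $r\le(1-\eps/2)\ell$, or has $\om$ bounded away from the contact points. It contributes at most $1-c$ to $\hs(s_*)$. By Lemma \ref{lem:hull}, $\hs$ is close to $1$ on $\U$. So, for small $\U$, w.h.p.\ $\hs=\max_j\hs^j$ on $\U$.

Inside the box, use the coordinates
\[
\zeta=\ell z,\qquad y=\sqrt{\ell/\alpha}\,A^{1/2}(\om-\om_n(s_n)).
\]
By the choice of $z_n$, the intensity of the sample in these coordinates is
\begin{equation}\label{eq:intensity}
ne^{-\ell(1+z_n)-\zeta}\,\partial_z\chi_n\,(\alpha/\ell)^{d/2}(\det A)^{-1/2}=(1+o(1))(2\pi)^{-d/2}e^{-\zeta},
\end{equation}
uniformly on the box.

Let $s=s_n+v/\sqrt\ell\in\U$, and let $y_n(v)$ be the $y$-coordinate of $\om_n(s)$. Then $|y_n(v)|\le C|v|$, and $y_n(v)\to Bv$ locally uniformly. Apply the mean value theorem in $z$, and Taylor's formula in $\om$ about $\om_n(s)$. This gives
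\begin{equation}\label{eq:parabola}
\frac\ell\alpha\{F_n(z,\om,s)-\sigma_n^j(s)\}=c_1\zeta-\frac{c_2}2|y-y_n(v)|^2.
\end{equation}
Here $c_1,c_2\in[\frac12,2]$ throughout the box. They tend to $1$ uniformly on bounded sets of $(y,\zeta,v)$. The process $\eta_n^j(v)$ is the maximum of \eqref{eq:parabola} over the observations in the box.

\emph{Proof of (i).} For $q>0$, consider the event that
\begin{itemize}
\item no observation in the box has $\zeta>q+|y|$, and
\item every cube $i+[0,1]^d$, $i\in\mathbb Z^d$, contained in the range of $y$ holds an observation with $\zeta\ge-q-|i|$.
\end{itemize}
Since $|i|=O(\sqrt\ell)$, these levels lie inside the box. By \eqref{eq:intensity}, the event fails with probability at most
\[
Ce^{-q}+\sum_{i\in\mathbb Z^d}\exp(-ce^{q+|i|}),
\]
which tends to zero as $q\to\infty$. On the event, \eqref{eq:parabola} is at most
\[
2q+2|y|-\tfrac14|y-y_n(v)|^2\le2q+2|y_n(v)|+4
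\]
at every observation. The cube containing $y_n(v)$ supplies an observation at which it is at least $-2(q+|y_n(v)|+\sqrt d)-d$. This proves (i). The same argument bounds $\eta_j$.

\emph{Proof of (ii).} On the event above, for $v$ in a bounded set, the two bounds confine the maximising observation to a fixed compact set of $(y,\zeta)$. On compact sets, by \eqref{eq:intensity} and the Poisson approximation to the binomial, the sample converges in total variation to the Poisson process in \eqref{eq:smith}. The $K$ boxes are disjoint, so the limits are independent. Now (ii) follows from \eqref{eq:parabola} on letting $n\to\infty$ and then $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:process}]
\emph{Step 1: straightening the constraints.} By \eqref{eq:envelope}, $\T$ is the common kernel of the $\nabla\sigma^j(s_*)$. By (B3), it is complementary to $\{0\}\times\mathrm{span}(H_1,\ldots,H_K)$. Let $P$ be the corresponding projection onto $\T$. It leaves the $\t$-component unchanged. The maps
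\[
s\mapsto(\mu,\xi)=\big(P(s-s_*),\ (\sigma_n^j(s)-1)_{j\le K}\big)
\]
converge in $C^2$ to a map with invertible derivative at $s_*$. So they have inverses $S_n$ on a fixed small ball $\mathcal B$ about the origin of $\T\times\R^K$, and $S_n\to S$ in $C^2$. The images $S_n(\mathcal B)$ lie in $\U$ and contain a fixed neighbourhood of $s_*$. The derivative $\partial_\mu S(0,0)$ is the inclusion of $\T$. Put $\Psi_n=b_n\circ S_n$ and $\Psi=b\circ S$.

There is $\eps_1>0$ such that, w.h.p., all maximisers in \eqref{eq:Gamma} with $|\t-\t_*|\le\eps_1$ lie in $S_n(\mathcal B)$. Indeed, as $\t\to\t_*$ and $\hs/\sigma\to1$, any limit point of maximisers is feasible and optimal for $\gamma(\t_*)$, and so equals $\la_*$. The same holds for the maximisers in \eqref{eq:gamma}. We may take $\eps_1$ as small as we wish relative to $\mathcal B$.

\emph{Step 2: the deterministic saddle point.} Let $\Lambda=b-\sum_j\pi_j(\sigma^j-1)$, so that
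\[
\Psi(\mu,\xi)=\Lambda(S(\mu,\xi))+\sum_j\pi_j\xi_j.
\]
By (B3), $\partial_\la\Lambda(s_*)=0$. By \eqref{eq:envelope}, $\frac12v'\nabla^2\Lambda(s_*)v=Q(v)$. The $\t$-component of $S((t,u),\xi)$ is $\t_*+t$. It follows that $\partial_{\xi_j}\Psi(0,0)=\pi_j$, and that the second order Taylor polynomial of $\Psi(\cdot,0)$ at the origin is
\[
\gamma(\t_*)+\partial_\t\Lambda(s_*)\,t+Q(t,u).
\]
Since $\Psi$ increases in each $\xi_j$, we have $\gamma(\t_*+t)=\max_u\Psi((t,u),0)$ for small $t$. By the first part of (B4) and the implicit function theorem, $\gamma$ is $C^2$ near $\t_*$. As $\t_*$ is an interior minimiser, we obtain
\begin{equation}\label{eq:foc}
\partial_\t\Lambda(s_*)=\nabla\gamma(\t_*)=0,\qquad\tfrac12t'\nabla^2\gamma(\t_*)t=\max_{u:(t,u)\in\T}Q(t,u).
\end{equation}
Let $v(t)$ attain the last maximum; it is linear in $t$. By (B4), $Q$ is non-singular on $\T$, and
\begin{equation}\label{eq:Qbounds}
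Q(v(t))\ge c|t|^2,\qquad Q(v)\le C|t|^2-c|v|^2\quad\text{for }v=(t,u)\in\T.
\end{equation}
Thus $\Psi(\cdot,0)$ has a non-degenerate critical point at $0$. Hence $\Psi_n(\cdot,0)$ has a critical point $\mu_n=O(\|\Psi_n-\Psi\|_{C^1})$. Define
\[
s_n=(\t_n,\la_n)=S_n(\mu_n,0),\qquad\gamma_n=\Psi_n(\mu_n,0).
\]
All the maps involved are bounded in $C^2$, so
\[
\|\Psi_n-\Psi\|_{C^1}\le C\|b_n-b\|_{C^1}+C\max_j\|\sigma_n^j-\sigma^j\|_{C^1}.
\]
With Lemma \ref{lem:extremes}, this gives \eqref{eq:centre}.

\emph{Step 3: rescaling.} Write $(\mu,\xi)=(\mu_n+v/\sqrt\ell,\ e/\ell)$, where $v=(t,u)\in\T$ and $e\in\R^K$. The corresponding parameter is $\t=\t_n+t/\sqrt\ell$. Put $\tilde v=\sqrt\ell\,(S_n(\mu,\xi)-s_n)$, so that
\begin{equation}\label{eq:vtilde}
|\tilde v|\le C\big(|v|+|e|/\sqrt\ell\big).
\end{equation}
By Step 1 and the mean value theorem in $\xi$, w.h.p.\ for all $|\t-\t_*|\le\eps_1$,
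\begin{equation}\label{eq:local}
W_n(t)=\max\Big\{Q_n(v)+\sum_j\tilde\pi_je_j\ :\ e_j\le-\alpha\eta_n^j(\tilde v)\text{ for all }j\Big\}.
\end{equation}
The maximum is over those $(u,e)$ for which $(\mu,\xi)\in\mathcal B$. Here $Q_n(v)=\ell\{\Psi_n(\mu,0)-\gamma_n\}$, and $\tilde\pi_j\in[\pi_j/2,2\pi_j]$ is a value of $\partial_{\xi_j}\Psi_n$.

Since $\mu_n$ is a critical point, $|Q_n(v)-Q(v)|\le\eps|v|^2$ for large $n$, where $\eps$ can be made arbitrarily small by the choice of $\mathcal B$. So $Q_n$ also satisfies \eqref{eq:Qbounds}, with other constants. On bounded sets of $(v,e)$ we have, uniformly,
\begin{equation}\label{eq:bounded}
Q_n(v)\to Q(v),\qquad\tilde\pi_j\to\pi_j,\qquad\tilde v-v\to0.
\end{equation}

\emph{Step 4: tightness.} Let $C_n$ denote random variables that are $O_P(1)$. Take $v=v(t)$ and $e_j=-C_n(1+|v|)$. W.h.p.\ this point corresponds to an element of $\mathcal B$, and \eqref{eq:vtilde} gives $|\tilde v|\le2C(1+|v|)$. By Lemma \ref{lem:extremes}(i), it is feasible for a suitable $C_n$. Hence
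\begin{equation}\label{eq:lower}
W_n(t)\ge c|t|^2-C_n(1+|t|)
\end{equation}
for $|\t-\t_*|\le\eps_1$. For the remaining $\t$, \eqref{eq:unif} and (B1) give $W_n(t)\ge c\ell$ w.h.p., while $|t|^2\le C\ell$. This proves the quadratic lower bound.

Conversely, any feasible point has $e_j^+\le C_n(1+|v|+|e|/\sqrt\ell)$. Also
\[
\sum_j\tilde\pi_je_j\le-2c|e|+C\sum_je_j^+.
\]
Since $C_n/\sqrt\ell=o_P(1)$, w.h.p.\ the objective in \eqref{eq:local} is at most
\[
C|t|^2-c|v|^2-c|e|+C_n(1+|v|)
\]
at every feasible point. Comparing this with \eqref{eq:lower}, we see that the maximising $(v,e)$ is $O_P(1)$, uniformly for $t$ in a bounded set.

\emph{Step 5: convergence.} By Lemma \ref{lem:extremes}(ii), the $\eta_n^j$ are asymptotically equicontinuous on bounded sets. Together with \eqref{eq:bounded}, this gives $\eta_n^j(\tilde v)=\eta_n^j(v)+o_P(1)$, uniformly for bounded $(v,e)$. Thus a bounded feasible $e$ satisfies $e_j\le-\alpha\eta_n^j(v)+o_P(1)$, and some $e$ with $e_j=-\alpha\eta_n^j(v)-o_P(1)$ is feasible.

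Fix a bounded set of $t$. By Step 4, outside an event whose probability is small for large $q$ and $n$,
\[
W_n(t)=\max_{u:\,v=(t,u)\in\T,\ |v-v(t)|\le q}\Big\{Q(v)-\alpha\sum_j\pi_j\eta_n^j(v)\Big\}+o_P(1)
\]
uniformly on that set. By \eqref{eq:Qbounds} and the linear growth of the $\eta_j$, the same truncation is valid in \eqref{eq:W}. The truncated maximum is a continuous functional of the fields. Letting $n\to\infty$ and then $q\to\infty$ gives $W_n\Rightarrow W$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:T}]
By \eqref{eq:Qbounds} and the linear growth of the $\eta_j$, the maximisers in \eqref{eq:W} are locally bounded in $t$. Hence $W$ is continuous, and it grows quadratically. Since $Q$ is even and $\eta_j(-\,\cdot)$ has the law of $\eta_j$, the process $W(-\,\cdot)$ has the law of $W$. This gives symmetry once uniqueness is known.

\emph{Uniqueness.} We use a linear perturbation, as in \cite{pimentel}. For $\beta\in\R^p$, the non-singularity of $Q$ gives $v_\beta=(t_\beta,u_\beta)\in\T$ with
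\[
Q(v)-\beta't=Q(v-v_\beta)-Q(v_\beta)\qquad(v\in\T).
\]
By stationarity, the process $W(t)-\beta't$ has the law of $W(t-t_\beta)-Q(v_\beta)$. So the probability that it has a unique minimiser does not depend on $\beta$. On the other hand, $\beta\mapsto\min_t\{W(t)-\beta't\}$ is finite and concave, hence differentiable almost everywhere. At a point of differentiability the minimiser is unique. By Fubini's theorem, the probability in question is one.

\emph{Absolute continuity.} Let $\mathbf x$ be a configuration consisting of $k_j\ge1$ points $(y,\zeta)$ for each $j$. Let $W_{\mathbf x}$ be given by \eqref{eq:W}, read as a supremum, with each $\eta_j$ computed from these points only. Let $\mathcal M(\mathbf x)$ be the set of strict local minimisers of $W_{\mathbf x}$. This set is countable.

The expression maximised in $W_{\mathbf x}$ equals
\[
R(v)-\alpha\sum_j\pi_j\max_i\big\{\zeta_{ji}-\tfrac12|y_{ji}|^2+y_{ji}'B_jv\big\}.
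\]
It is concave in $u$, so local maxima in $u$ are global. Choose a ball whose interior contains the maximisers in \eqref{eq:W} for all $|t-T|\le1$. Only finitely many Poisson points contribute to the fields on this ball. If $\mathbf x$ consists of these points, then $W_{\mathbf x}=W$ near $T$. Thus, almost surely, $T\in\mathcal M(\mathbf x)$ for some finite sub-configuration $\mathbf x$.

By (B5), there are $v_0=(t_0,u_0)\in\T$ and $\beta_j\in\R^{d_j}$, all linear in $t_0$, such that
\[
\nabla Q(v_0)\,v=\alpha\sum_j\pi_j\beta_j'B_jv\qquad(v\in\T).
\]
Translate the points of the $j$-th group by $y\mapsto y+B_jv_0$, and then apply
\[
(y,\zeta)\mapsto\big(y+\beta_j,\ \zeta+\beta_j'y+\tfrac12|\beta_j|^2\big).
\]
This turns $\eta_j(y)$ into $\eta_j(y-B_jv_0)+\beta_j'y$. The resulting map $\Phi_{t_0}$ on configurations preserves Lebesgue measure. Since $Q(v)-\nabla Q(v_0)v=Q(v-v_0)-Q(v_0)$, we have
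\[
W_{\Phi_{t_0}\mathbf x}(t)=W_{\mathbf x}(t-t_0)-Q(v_0).
\]
Therefore $\mathcal M(\Phi_{t_0}\mathbf x)=\mathcal M(\mathbf x)+t_0$.

Now fix the $k_j$ and a Borel null set $E\subset\R^p$. Let $\mathcal E=\{\mathbf x:\mathcal M(\mathbf x)\cap E\ne\emptyset\}$. As $W_{\mathbf x}(t)$ is jointly lower semi-continuous, $\mathcal E$ is the projection of a Borel set, and so is Lebesgue measurable. For each $\mathbf x$,
\[
\{t_0:\Phi_{t_0}\mathbf x\in\mathcal E\}=E-\mathcal M(\mathbf x)
\]
is a null set. By Fubini's theorem and the invariance of Lebesgue measure, $\mathcal E$ is null. The factorial moment measures of our Poisson processes are absolutely continuous, so almost surely no sub-configuration lies in $\mathcal E$. Taking the union over the $k_j$ gives $\P(T\in E)=0$.
\end{proof}

We close the section with a sufficient condition for (B5).

\begin{proposition}\label{prop:rank}
Let $b=\la'a(\t)$, and assume (B1)--(B4) with $K=1$. If
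\[
G_*=\partial_\t a(\t_*)+\pi_1\partial_\t H(\om^1,\t_*)
\]
has rank $p$, then (B5) holds.
\end{proposition}

\begin{proof}
Here $R(t,u)=u'G_*t+\frac12t'R_0t$ for a symmetric matrix $R_0$. On $\mathcal N$ we have $Q=R$, so by (B4) the space $\mathcal N$ contains no non-zero vector $(0,u)$. Hence $u=Lt$ on $\mathcal N$, for some matrix $L$. For $v\in\mathcal N$,
\[
\nabla Q(v_0)\,v=t'(G_*'u_0+L'G_*t_0+R_0t_0).
\]
Given $t_0$, the admissible $u_0$ form a translate of $H_1^\perp$. By \eqref{eq:foc}, $G_*'\la_*=0$, while $\la_*'H_1=-1$. So $G_*'$ maps $H_1^\perp$ onto $\R^p$, and we can choose $u_0$ to make the bracket vanish.
\end{proof}

\section{The two sides of the threshold}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\emph{Localisation.} We apply Lemma \ref{lem:reduce}. W.h.p.\ the feasible $\la$ lie in a fixed ball, and $\la=c\,a(\t)/|a(\t)|$ is feasible for all $\t\neq\t_0$ if $c$ is small. On that ball, $M^2\phi_n(s)=M\la'a(\t)+O(1)$. By (C1), $|a(\t)|\ge c|\t-\t_0|$. Comparing $\Ln(\hth)$ with $\Ln(\t_0)$, we get $M|\hth-\t_0|\le C$ w.h.p.

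We may therefore use the parameter $\vartheta=M(\t-\t_0)$, restricted to a large ball. Put
\[
h_n(X,\vartheta)=h(X,\t_0+\vartheta/M)+\delta/M.
\]
This function satisfies \eqref{eq:hn} with the limit $H(\om,\t_0)$, which is free of $\vartheta$. We write $\sigma(\la)=\sigma(\t_0,\la)$. By (A1), the functions $b_n(\vartheta,\la)=M^2\phi_n(\t_0+\vartheta/M,\la)$ converge in $C^2$ on compact sets to
\begin{equation}\label{eq:blocal}
b(\vartheta,\la)=\la'(\delta+G\vartheta)-\frac{1-\kappa}2\,\la'\Sigma\la.
\end{equation}
Define $\gamma$ and $\Gamma_n$ from these functions. By Lemma \ref{lem:reduce} and \eqref{eq:unif}, uniformly in $\vartheta$,
\begin{equation}\label{eq:reduced2}
\frac{M^2}{2n}\Ln=\Gamma_n+o_P(1/\ell)=\gamma+o_P(1).
\end{equation}

The function $\gamma$ is convex and tends to infinity with $|\vartheta|$. As $b$ is strictly concave in $\la$, the maximiser $\la(\vartheta)$ is unique, and $\nabla\gamma=G'\la(\vartheta)$. So at any minimiser $\vartheta_*$ of $\gamma$, the vector $\la(\vartheta_*)$ equals the unique maximiser $\la_*$ of $b$ over $\{G'\la=0,\ \sigma(\la)\le1\}$. Without the constraint on $\sigma$, this maximiser would be $\la_0$.

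\emph{The case $\tau>1$.} Here $\sigma(\la_*)=1$, and (C2) gives $K=1$ and (B2). The Kuhn--Tucker condition is
\[
\delta+G\vartheta_*-(1-\kappa)\Sigma\la_*+\pi_1H_1=0.
\]
We have $\pi_1>0$, since otherwise $\la_*=\la_0$. Since $\la_*'H_1=-1$ and $\la_*'G=0$, the vector $H_1$ is not in the range of $G$. So the last display determines $\vartheta_*$. This proves (B1) and (B3).

Next, $\T=\R^p\times H_1^\perp$ and
\[
Q(t,u)=u'Gt-\tfrac12u'\big\{(1-\kappa)\Sigma+\pi_1\nabla^2\sigma(\la_*)\big\}u.
\]
For $t\neq0$, the linear form $u\mapsto u'Gt$ does not vanish on $H_1^\perp$. By \eqref{eq:foc}, (B4) follows. By homogeneity and (C2), the kernel of $\nabla^2\sigma(\la_*)$ is spanned by $\la_*\notin H_1^\perp$. So \eqref{eq:envelope} gives $\mathcal N=\R^p\times\{0\}$, and (B5) holds with $u_0=0$.

Propositions \ref{prop:process} and \ref{prop:T} now apply. Using \eqref{eq:reduced2} as in the proof of Theorem \ref{thm:law}, we obtain $\sqrt\ell(\hat\vartheta-\vartheta_n)\Rightarrow T$. This is (ii), with $\t_n=\t_0+\vartheta_n/M$.

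\emph{The case $\tau<1$.} Now $\la_*=\la_0$ and the constraint is inactive. So $s_*=(\vartheta_*,\la_0)$ is the unique critical point of $b$, and $\hat\vartheta\to\vartheta_*$ in probability by \eqref{eq:reduced2}. By Lemma \ref{lem:hull}, there are $\eps>0$ and a ball $\U$ around $s_*$ such that w.h.p.\ $\hs\le1-\eps$ on $\U$.

Let $\tilde\rho$ be a smooth function on $\R$ that agrees with $\rho$ on $[-1+\eps,\infty)$ and has bounded derivatives of orders one to three. Put
\[
P_n(s)=\frac{M^2}n\sum_i\tilde\rho\big(\la'h_n(X_i,\vartheta)/M\big).
\]
Writing $\dot\rho_i$ for the derivative of $\tilde\rho$ at the $i$-th argument, we have
\[
\partial_\la P_n=\frac Mn\sum_i\dot\rho_i\,h_n(X_i,\vartheta),\qquad\partial_\vartheta P_n=\frac1n\sum_i\dot\rho_i\,\la'\partial_\t h(X_i,\t_0+\vartheta/M).
\]
We expand the derivatives of $\tilde\rho$ about $0$, and use (A1), the uniform law of large numbers and $M/\sqrt n\to0$. This shows that $P_n\to b$ in $C^2(\U)$ in probability, and likewise $\E P_n\to b$ in $C^2(\U)$.

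W.h.p., for all $\vartheta$ near $\vartheta_*$, the function $P_n(\vartheta,\cdot)$ therefore has a non-degenerate critical point near $\la_0$. By concavity of $\rho$, this point yields the supremum in \eqref{eq:L}. By the envelope theorem, $\hat\vartheta$ and its multiplier form a critical point $\hat s$ of $P_n$, and $\hat s\to s_*$ in probability. Let $s_n=(\vartheta_n,\la_n)\to s_*$ be the critical point of $\E P_n$. Then
\[
\hat s-s_n=-\left\{\begin{pmatrix}0&G'\\G&-(1-\kappa)\Sigma\end{pmatrix}+o_P(1)\right\}^{-1}\nabla P_n(s_n).
\]
The gradient $\nabla P_n(s_n)$ has mean zero. Its $\vartheta$-component is $O_P(n^{-1/2})$. At $s_n$, the summands $\dot\rho_ih_n$ converge to $h(X_i,\t_0)$ in $L^2$. Hence $(\sqrt n/M)\nabla P_n(s_n)\Rightarrow(0,\Xi)$, with $\Xi\sim N(0,\Sigma)$. Inverting the matrix,
\[
\sqrt n(\hth-\t_n)=\frac{\sqrt n}M(\hat\vartheta-\vartheta_n)\Rightarrow-\V G'\Sigma^{-1}\Xi\sim N(0,\V).\qedhere
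\]
\end{proof}

\section{Concentration of the posterior}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
In the variable $t=\sqrt\ell(\t-\t_n)$, the likelihood is proportional to $\exp\{-N_n\widetilde W_n(t)\}$, where $N_n=n/(M\ell)$ and $\widetilde W_n$ is given by \eqref{eq:Wtilde}. Fix $\eps>0$. By Propositions \ref{prop:process} and \ref{prop:T}, there are $c,\eps'>0$ such that, with probability at least $1-\eps$ for large $n$,
\begin{equation}\label{eq:separation}
\inf_{|t-\hat t|>\eps}\widetilde W_n(t)\ge\widetilde W_n(\hat t)+2c,\qquad\sup_{|t-\hat t|\le\eps'}\widetilde W_n(t)\le\widetilde W_n(\hat t)+c.
\end{equation}
W.h.p.\ the prior mass of $\{|t-\hat t|\le\eps'\}$ is at least a constant times $\ell^{-p/2}$. On these events, the posterior mass of $\{|t-\hat t|>\eps\}$ is at most $C\ell^{p/2}e^{-cN_n}$, which tends to zero. As $\eps$ is arbitrary, this proves (i).

By (i), the credible interval lies within $o_P(\ell^{-1/2})$ of the corresponding coordinate of $\hth$. By \eqref{eq:separation} and $k_n=o(N_n)$, the region $\{\Ln\le\Ln(\hth)+k_n\}$ lies within $o_P(\ell^{-1/2})$ of $\hth$. Each coordinate $\hat t_k$ of $\hat t$ converges to a law with a continuous distribution function. Therefore
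\[
\lim_{\eps\to0}\ \limsup_{n\to\infty}\ \sup_{x\in\R}\P(|\hat t_k-x|\le\eps)=0,
\]
and (ii) follows.

Finally, the rescaled estimators from two independent samples converge to independent copies of $T$. These are almost surely distinct, so (iii) follows from (i).
\end{proof}

\section{Computations for the two models}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
(i) The function $H$ is free of $\t$. So $\T=\R^p\times H_1^\perp$, $R(v)=u'Gt$, and $B_1v$ depends on $u$ only. Multiplying the equation in (B3) by $\la_*$ gives $\pi_1=\gamma(\t_*)$.

By (B4), the map $u\mapsto y=B_1v$ is injective on $H_1^\perp$. The restriction of \eqref{eq:smith} to a subspace is a field of the same kind, as one sees by integrating out the orthogonal coordinates. Thus, for a linear map $L:\R^p\to\R^{m-1}$,
\[
W(t)=\alpha\pi_1\max_{y\in\R^{m-1}}\{y'Lt-f(y)\},\qquad f(y)=\tfrac12|y|^2+\eta(y)=\max_i\{z_i+y_i'y\},
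\]
where $z_i=\zeta_i-|y_i|^2/2$. The $z_i$ form a Poisson process of intensity $e^{-z}dz$, and the $y_i$ are independent standard Gaussian marks. By \eqref{eq:foc}, $\nabla^2\gamma(\t_*)=\alpha\pi_1L'L$. In particular $L$ is injective.

Write $y_i=y_i^\parallel+y_i^\perp$, according to the range of $L$ and its orthogonal complement. The complement has dimension $m-p-1$. Let $\bar y$ minimise $f$ on it. Then there is a probability vector $(D_i)$, supported on the indices that attain $f(\bar y)$, such that $\sum_iD_iy_i^\perp=0$. The vector $x=\sum_iD_iy_i$ lies in the range of $L$ and is a subgradient of $f$ at $\bar y$. So $\bar y$ is a subgradient of the convex conjugate $f^*$ at $x$. Since $\bar y$ is orthogonal to the range of $L$, the point $x$ minimises $f^*$ on that range. Hence
\[
LT=\sum_iD_iy_i^\parallel.
\]
The $D_i$ depend only on the points $(z_i,y_i^\perp)$. Conditionally on these, $LT$ is therefore $|D|$ times a standard Gaussian vector in the range of $L$. That is, $T$ has the law of $|D|\cdot N(0,(L'L)^{-1})$.

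It remains to identify $D$, which is trivial if $m=p+1$. Otherwise, consider the Laguerre tessellation given by the domains of linearity of $y\mapsto\max_i\{z_i+y'y_i^\perp\}$ on the complement. Its dual is the Gaussian--Delaunay tessellation, which is stationary and almost surely simplicial \cite[Section 3.3]{gkt}. The $D_i$ are the barycentric coordinates of the origin in the simplex containing it. By Campbell's theorem, the origin is uniformly distributed in its cell in a stationary tessellation, given that cell up to translation (see \cite[Section 10.4]{schneiderweil}). So the $D_i$, listed in random order, are uniform on the simplex.

(ii) Write $g(X)=\E g(X)+\sqrt{2r}\,\Sigma^{1/2}\om$, where $\om$ is uniform on the unit sphere and $r$ has the Gamma law of shape $m/2$. Then
\[
\alpha=\tfrac12,\qquad\sigma=(2\la'\Sigma\la)^{1/2},\qquad\gamma(\t)=\{a(\t)'\Sigma^{-1}a(\t)/2\}^{1/2}.
\]
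A non-zero linear function has a unique, non-degenerate maximum on the sphere, and $\partial_\la^2\sigma$ has rank $m-1$. Also $\nabla^2\gamma(\t_*)=\V^{-1}/(2\gamma(\t_*))$. So (A1)--(A3) and (B1)--(B4) hold with $K=1$, and the covariance matrix in (i) equals $J\V/2$.

To identify the centring, consider the reflection $I-2G\V G'\Sigma^{-1}$. It preserves the law of $h(X,\t_*)$ and sends $G$ to $-G$. The statistic $\Ln$ is invariant under invertible linear maps of $h$. Hence the processes $t\mapsto\Ln(\t_*+t)$ and $t\mapsto\Ln(\t_*-t)$ have the same law on a small ball. It follows that $\sqrt\ell(\hth-\t_n)$ and $\sqrt\ell(2\t_*-\hth-\t_n)$ both converge in law to $T$. Since $T$ is symmetric, this forces $\sqrt\ell(\t_n-\t_*)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iv}]
By linear invariance we may assume that $Z$ has identity covariance. Let $\varsigma(\t)^2$ be the variance of $Y-S'\t$. Then $\varrho=|a|/\varsigma<1$.

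Write the data as a linear function of a standard Gaussian vector $\sqrt{2r}\,\om$ with $|\om|=1$. Since $h$ is even, we may identify $\om$ with $-\om$ and take $\Omega$ to be projective space. Then $h=rH(\om,\t)$ exactly, so $\alpha=1$. In any smooth chart, $V$ is the sum of $r$, a multiple of $\log r$ and a smooth function of $\om$. Hence $\eps_n=O(\ell^{-1}\log\ell)$.

Let $f_1$ and $f_2$ be the coefficient vectors of $\la'Z$ and $Y-S'\t$ with respect to the standard Gaussian vector. Then $-\la'H=-2(f_1'\om)(f_2'\om)$. For $\la\ne0$, this quadratic form has exactly one positive eigenvalue, namely $|f_1||f_2|-f_1'f_2$, with eigenvector $f_1/|f_1|-f_2/|f_2|$. So there is a single, non-degenerate contact point, and
\[
\sigma(\t,\la)=\varsigma(\t)|\la|-\la'a(\t)>0.
\]
The ratio $\la'a/\sigma$ is largest exactly when $\la$ is a positive multiple of $a$. This gives $\gamma=\varrho/(1-\varrho)$.

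The function $\varrho^2$ is a Rayleigh quotient in $(1,-\t)$. Its lowest eigenvalue is simple and positive, so $\t_*$ is the unique minimiser of $\gamma$ and is non-degenerate. Also $\pi_1=\gamma(\t_*)>0$, and $\partial_\la^2\sigma$ has rank $m-1$. This verifies (A1)--(A3) and (B1)--(B4).

The value of $Z$ along the eigenvector is $\la_*/|\la_*|-a(\t_*)/\varsigma(\t_*)$, which is a multiple of $a(\t_*)$. Therefore $G_*=-\E[ZS']+a(\t_*)\beta'$ for some $\beta\in\R^p$. As all canonical correlations are positive, $a(\t_*)$ and the columns of $\E[ZS']$ are linearly independent. So $G_*$ has rank $p$, and Proposition \ref{prop:rank} gives (B5).

Finally, \eqref{eq:centre} gives $\t_n-\t_*=O(\ell^{-1}\log\ell)=o(\ell^{-1/2})$. The corollary now follows from Theorems \ref{thm:limit} and \ref{thm:law}.
\end{proof}

\end{document}
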